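# Conditioned exponential priors and the Poisson analogue of Pinsker's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, elementary proof of MacGibbon's theorem that linear estimators of a Poisson mean are asymptotically minimax, under information-normalized quadratic loss, over $\ell_1$-ellipsoids with a fixed sequence of weights and growing dimension and radius. The proof shows that on every finite dimensional $\ell_1$-ellipsoid the minimax risk is at least $\Lambda-2\Lambda^{2/3}$, where $\Lambda$ is the linear minimax risk. This bound needs only a gamma integral and the Markov and Cauchy–Schwarz inequalities. A separate argument using log-concavity improves it to $\Lambda-\sqrt{2\Lambda}$.

*Keywords and phrases:* Constrained Poisson mean, Pinsker's theorem, linear minimax risk, exponential prior.

*AMS subject classifications:* Primary 62C20; secondary 62F12.

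## 1. Introduction

This note concerns the main theorem of MacGibbon [9], which carries a result of Pinsker [10] over to Poisson observations. Pinsker proved that linear estimators are asymptotically minimax for a Gaussian mean in an ellipsoid. Donoho et al. [4] showed that they are within a factor 1.25 of minimax on a much wider class of sets. For a Poisson mean under information-normalized loss, Johnstone and MacGibbon [6] obtained a similar constant. Theorem 2.1 of [9] states that on suitably growing $\ell_1$-ellipsoids the ratio of the two risks tends to 1.

The argument in [9] passes to a Gaussian problem of twice the dimension by the polydisc transform of [6, 7]. It matches second order expansions of the two minimax risks, which involve the principal eigenvalue of the Laplacian, and then applies Pinsker's theorem. These expansions are stated for fixed dimension, whereas the dimension grows in the theorem. For the full argument, [9] refers to a later version, which we have not seen.

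One could instead imitate the usual proof of Pinsker's theorem (see [12, Chapter 3], and Allard [1] for a version with an explicit remainder). There, a slightly shrunken conjugate prior is shown to give the ellipsoid probability tending to 1, and the part of the Bayes risk arising outside the ellipsoid is shown to be negligible. Belitser and Levit [2] gave a variant based on the van Trees inequality.

We keep Pinsker's idea of a shrunken conjugate prior, but need neither of these two estimates. Conditioning an exponential prior on an $\ell_1$-ellipsoid can only increase the posterior mean of the reciprocal of each parameter. Under information-normalized loss, this one-sided comparison bounds the Bayes risk from below by the mean of a *linear* function under the conditioned prior; see (2.4). There is no truncation error to control. The ellipsoid may even have prior probability tending to 0, so Markov's inequality suffices, and no condition on the weights or explicit formula for the linear minimax rule is needed.

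That restricting a prior moves the Bayes rule monotonically is a familiar idea in constrained estimation (see [13] for that literature). We do not know of an earlier appearance of (2.4). The evaluation of the linear minimax risk is due to [6] and follows the method of [4]; we reprove it so that the argument is self-contained.

The theorem is stated and proved in Section 2. Section 3, which is not needed for that proof, sharpens the remainder.

## 2. Asymptotic minimaxity of linear estimators under information-normalized loss

Let $X_1,\dots,X_n$ be independent Poisson variables with mean vector $\tau\in\mathbb R_+^n=[0,\infty)^n$. With the loss of Clevenson and Zidek [3], an estimator $\delta=\delta(X)$ has risk
$$
R(\delta,\tau)=E_\tau\sum_{i=1}^n\frac{(\delta_i-\tau_i)^2}{\tau_i}.
$$
If $\tau_i=0$, the $i$th term is read as $0$ when $\delta_i=0$ and as $+\infty$ otherwise. Our lower bounds use only points with positive coordinates, so they do not depend on this convention.

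As in [9], the minimax risk on a set $\mathcal T$ is written $\rho_P(\mathcal T)=\inf_\delta\sup_{\tau\in\mathcal T}R(\delta,\tau)$. The same infimum over linear estimators is written $\rho_{L,P}(\mathcal T)$. The proof will show that it does not matter whether "linear" means diagonal, general linear or affine.

For real numbers $a_1,\dots,a_n$ and $m>0$, put
$$
\mathcal T=\Big\{\tau\in\mathbb R_+^n:\sum_{i=1}^n a_i^2\tau_i\le m\Big\},\qquad
J(\tau)=\sum_{i=1}^n\frac{\tau_i}{1+\tau_i},\qquad
\Lambda=\sup_{\mathcal T}J. \tag{2.1}
$$
The points with positive coordinates are dense in $\mathcal T$.

**Theorem 2.1.** *For every $\ell_1$-ellipsoid of the form (2.1),*
$$
\Lambda-2\Lambda^{2/3}\le\rho_P(\mathcal T)\le\rho_{L,P}(\mathcal T)=\Lambda. \tag{2.2}
$$
*In particular, fix a real sequence $a_1,a_2,\dots$ and $c>0$, and define $\mathcal T_n$ and $\Lambda_n$ by (2.1) with $m=c^2/\epsilon^2(n)$, where $\epsilon(n)>0$. If $\epsilon(n)\to0$ as $n\to\infty$, then*
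$$
\frac{\rho_{L,P}(\mathcal T_n)}{\rho_P(\mathcal T_n)}=\frac{\Lambda_n}{\rho_P(\mathcal T_n)}\longrightarrow1. \tag{2.3}
$$

This contains all the assertions of [9, Theorem 2.1]. The further assumption made there, that $n\epsilon^2(n)$ is asymptotically constant, is not required.

*Proof.* **Step 1: the conditioned prior.** Fix $t_1,\dots,t_n>0$ and put $\gamma_i=t_i/(1+t_i)$. Let $\Pr$ and $E$ refer to independent exponential variables $\tau_i$ with means $t_i$. We claim that
$$
\rho_P(\mathcal T)\ge E[\,V\mid\tau\in\mathcal T\,],\qquad\text{where } V=\sum_{i=1}^n\frac{\tau_i}{1+t_i}. \tag{2.4}
$$

Take the prior $\pi=\Pr(\,\cdot\mid\tau\in\mathcal T)$, and write $E_\pi$ for expectation over the resulting pair $(\tau,X)$. Fix an estimator $\delta$ and an index $i$. Let $E'$ denote $E_\pi$ conditional on $X$ and on all $\tau_j$ with $j\ne i$. Since $1+1/t_i=1/\gamma_i$, the conditional density of $\tau_i$ is proportional to $u^{X_i}e^{-u/\gamma_i}$ on an interval $(0,M)$, where $0<M\le\infty$.

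Restricting a density to $(0,M)$ can only increase the mean of the decreasing function $1/u$. Hence, if $X_i\ge1$,
$$
E'\frac1{\tau_i}\ \ge\ \frac{\int_0^\infty u^{X_i-1}e^{-u/\gamma_i}\,du}{\int_0^\infty u^{X_i}e^{-u/\gamma_i}\,du}=\frac1{\gamma_iX_i}.
$$
Completing the square gives
$$
E'\frac{(\delta_i-\tau_i)^2}{\tau_i}
=E'\tau_i-2\delta_i+\delta_i^2\,E'\frac1{\tau_i}
\ \ge\ E'\tau_i-\gamma_iX_i .
$$
The same lower bound holds if $X_i=0$. In that case $E'(1/\tau_i)=\infty$, so the left side is infinite unless $\delta_i=0$, when it equals $E'\tau_i$.

Now take expectations and use $E_\pi X_i=E_\pi\tau_i<\infty$:
$$
E_\pi\frac{(\delta_i-\tau_i)^2}{\tau_i}\ge(1-\gamma_i)E_\pi\tau_i=E_\pi\frac{\tau_i}{1+t_i}.
$$
Summing over $i$ proves (2.4), since the maximum risk of $\delta$ is at least its average under $\pi$.

**Step 2: the lower bound in (2.2).** This is trivial if $\Lambda\le1$. Otherwise let $\eta=\Lambda^{-1/3}<1$, choose $s\in\mathcal T$ with positive coordinates, and take $t=(1-\eta)s$. Since $E\sum a_i^2\tau_i\le(1-\eta)m$, Markov's inequality gives $\Pr(\tau\in\mathcal T)\ge\eta$. Also
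$$
EV=J(t)\ge(1-\eta)J(s),\qquad \operatorname{Var}V=\sum_i\gamma_i^2\le J(t)\le\Lambda .
$$
By (2.4) and the Cauchy–Schwarz inequality,
$$
\rho_P(\mathcal T)\ \ge\ EV-\sqrt{\frac{\operatorname{Var}V}{\Pr(\tau\in\mathcal T)}}\ \ge\ (1-\eta)J(s)-\sqrt{\Lambda/\eta}.
$$
The supremum of the right side over $s$ is $\Lambda-2\Lambda^{2/3}$.

**Step 3: the linear minimax risk.** An estimator with finite maximum risk has $\delta_i(x)=0$ whenever $x_i=0$. Indeed, let $\tau_i\downarrow0$ with the other coordinates fixed and positive. The probability of such an $x$ stays away from $0$, while its loss tends to infinity if $\delta_i(x)\neq0$. Applying this to $x=0$ and to the unit vectors shows that an affine estimator with finite maximum risk has the form $\delta_i=b_iX_i$.

The risk of this estimator is at most
$$
Q(b,\tau)=\sum_i\big[b_i^2+(1-b_i)^2\tau_i\big]
=J(\tau)+\sum_i(1+\tau_i)\Big(b_i-\frac{\tau_i}{1+\tau_i}\Big)^2,
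$$
with equality when all $\tau_i>0$. Thus $\rho_{L,P}(\mathcal T)\ge\Lambda$.

For the reverse inequality we may suppose that no $a_i$ vanishes. An unconstrained coordinate adds $1$ to $\Lambda$, and estimating it by $X_i$ adds at most $1$ to the risk. Then $\mathcal T$ is compact, so $J$ attains its maximum at some $t^*\in\mathcal T$. With $b_i=t_i^*/(1+t_i^*)$, every $\tau\in\mathcal T$ satisfies
$$
Q(b,\tau)=J(t^*)+\sum_i\frac{\tau_i-t_i^*}{(1+t_i^*)^2}\le\Lambda,
$$
because the last sum is the derivative of $J$ at $t^*$ in the direction $\tau-t^*$, and $\mathcal T$ is convex. Since $\rho_P\le\rho_{L,P}$ by definition, (2.2) is proved.

**Step 4: the limit.** Fix $k$. For all large $n$ we have $n\ge k$ and $\sum_{i\le k}a_i^2\le c^2/\epsilon^2(n)$. The vector consisting of $k$ ones followed by zeros then lies in $\mathcal T_n$, so $\Lambda_n\ge k/2$. Hence $\Lambda_n\to\infty$, and (2.3) follows from (2.2). □

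## 3. A further result concerning the remainder term

Inequality (2.4) gives a better remainder if Markov's inequality is replaced by a standard fact about log-concave distributions. We use Prékopa's theorem [11]: if $f(w,u)$ is log-concave on $\mathbb R\times\mathbb R^n$ and integrable in $u$ for each $w$, then $w\mapsto\int f(w,u)\,du$ is log-concave.

**Proposition 3.1.** *For every $\ell_1$-ellipsoid of the form (2.1), $\rho_P(\mathcal T)\ge\Lambda-\sqrt{2\Lambda}$.*

*Proof.* Choose $t\in\mathcal T$ with positive coordinates, and keep the notation of Step 1. We first show that $\Pr(\tau\in\mathcal T)\ge1/e$. This is a known case of Grünbaum's inequality [5] in its log-concave form [8].

It is trivial if all the $a_i$ vanish. Otherwise $W=\sum a_i^2\tau_i$ has a continuous distribution function $F$, so $F(W)$ is uniform on $(0,1)$. Prékopa's theorem, applied to the exponential density times the indicator of $\{(w,u):\sum a_i^2u_i\le w\}$, shows that $\log F$ is concave on $(0,\infty)$. Since $EW\le m$, Jensen's inequality gives
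$$
\log F(m)\ge\log F(EW)\ge E\log F(W)=-1 .
$$

Now let $\lambda>0$. By (2.4), Jensen's inequality and the bound $\log(1+y)\ge y-y^2/2$ for $y\ge0$,
$$
e^{-\lambda\rho_P(\mathcal T)}\le E[e^{-\lambda V}\mid\tau\in\mathcal T]
\le e\prod_i\frac1{1+\lambda\gamma_i}
\le\exp\Big(1-\lambda J(t)+\frac{\lambda^2\Lambda}2\Big).
$$
The choice $\lambda=\sqrt{2/\Lambda}$ yields $\rho_P(\mathcal T)\ge J(t)-\sqrt{2\Lambda}$. Taking the supremum over $t$ completes the proof. □

**Remark 3.2.** By (2.2), the limit (2.3) also holds for weights depending on $n$, provided that $\Lambda_n\to\infty$. For such weights some condition is necessary. Consider
$$
\mathcal T_n=\Big\{\tau\in\mathbb R^n_+:\tau_1+n\sum_{i\ge2}\tau_i\le1\Big\},
$$
for which $\Lambda_n\ge1/2$. As an estimator of $\tau_1$, the rule $\min(X_1/2,1)$ has a risk that is continuous on $(0,1]$ and strictly below the risk $(1+\tau_1)/4$ of $X_1/2$. Its supremum $r$ is therefore less than $1/2$. Estimating the other coordinates by $0$ gives $\rho_P(\mathcal T_n)\le r+1/n$, so (2.3) fails.

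## 4. Conclusion

The Poisson analogue of Pinsker's theorem can be proved entirely within the Poisson model, with a remainder that depends on the ellipsoid only through its linear minimax risk. The essential step is (2.4). Its proof uses only that the sections of $\mathcal T$ parallel to the axes are intervals starting at $0$. It therefore holds for every closed set with nonempty interior that is rectangularly convex at $0$ in the sense of [6], meaning that the set contains $\prod_i[0,\tau_i]$ whenever it contains $\tau$. The argument relies on the particular form of the information-normalized loss, and we make no claim for unweighted quadratic loss.
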